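# Finite Shtarkov Sums and the Growth of Regret in Tame Parametric Families

Claude

*Autonomous unpublished manuscript*

**Abstract**—The normalized maximum likelihood (NML) distribution exists only if the Shtarkov sum is finite. We show that this necessary condition already controls the asymptotic regret in a very wide class of i.i.d. models. A model is called tame if its unnormalized densities are definable in an o-minimal structure; the base measure is arbitrary. We prove that the minimax regret of a tame model with $k$ parameters is either infinite or at most $k\log n+O(1)$, and that the coefficient $k$ is sharp. Suppose in addition that the parameter set is compact, convex and definable, and that the root densities are continuous in the parameter and Lipschitz in quadratic mean, which is a form of bounded Fisher information. Suppose also that the model is identifiable and has a positive Jeffreys integral. Then Rissanen's formula, including its constant term, holds if and only if the Shtarkov sum of a single observation is finite. In that case the total variation distance between NML and the Jeffreys mixture tends to zero. No dominated derivatives or higher moments are assumed. Counterexamples show that tameness cannot be dropped, and that compactness and bounded information cannot be replaced by finiteness of the Jeffreys integral.

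## I. PRELIMINARIES

### A. Why the problem matters

The minimax regret of a model for $n$ observations is $\log S_n$, where $S_n$ is the Shtarkov sum [1]. Model selection by minimum description length relies on Rissanen's formula [2],

$$\log S_n=\frac k2\log\frac n{2\pi}+\log J+o(1),\tag{1}$$

where $k$ is the number of parameters and $J$ is the Jeffreys integral. Its usual proofs need a uniform Laplace or Gaussian approximation. Takeuchi and Barron [3] treat smooth families with estimates in a compact part of the interior. They also reach the boundary for mixture families and one-dimensional exponential families. The full multinomial model is treated in [4].

Grünwald and Harremoës [5] asked how far (1) extends. As a first step they determined when $S_1$ is finite in one-dimensional exponential families, and compared this with finiteness of $J$. They also announced that, for those families, a finite regret never exceeds $\log n+O(1)$. Their three-dimensional example, with finite redundancy and infinite regret, shows that higher dimensions behave differently.

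This suggests a general question: *how much does finiteness of $S_1$ imply by itself?* We answer it in all dimensions and far outside exponential families. For tame models it implies logarithmic regret (Theorem 1). For identifiable tame models that satisfy the Lipschitz condition of Section III and have $J>0$, it is equivalent to (1) (Theorem 4).

Earlier general bounds use entropy conditions on log-likelihoods [6]–[8] or sequential entropy of root probabilities [9]. For binary regression, the passage from $(k/2)\log n$ to $k\log n$ is studied in [10]. The classical way to control a likelihood through its increments requires moments of order larger than the dimension [11]. Here second moments suffice in every dimension.

### B. Definitions for tame families

Fix an o-minimal structure on the real field [12]. For concreteness one may take $\mathbb R_{\mathrm{an},\exp}$ [13]. Its *definable* sets and functions are those described by first-order formulas in polynomials, $\exp$, and analytic functions restricted to compact boxes. We use three standard facts.

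- **(F1)** Definable sets and functions are Borel. Closures, suprema, distances and partial derivatives of definable objects are definable. Countable definable sets are finite. Dimension is unchanged by closure and by definable maps with finite fibers. A definable function is $C^1$ off a set of lower dimension, and in one variable it is piecewise monotone [12].
- **(F2)** A definable family of sets with $d$ real parameters cuts at most $C(1+N)^d$ subsets from any $N$ points [14, Thm. 1.1]. In particular, definable families of functions are VC-subgraph classes.
- **(F3)** Let $V_a\subseteq[0,1]^m$ be a definable family of sets of dimension at most $j$. Then $V_a$ is covered by the images of a fixed number of maps $\varphi_a:[0,1]^j\to[0,1]^m$. These depend definably on $a$ and are Lipschitz uniformly in $a$. This is the $C^1$ case of the Yomdin–Gromov parametrization in [15, Sec. 5], extended by continuity to closed cubes.

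Let $Q$ be any $\sigma$-finite Borel measure on a definable set $\mathcal X$. A model with parameter set $\Theta\subseteq\mathbb R^k$ is *tame* if

$$p_\theta(x)=\frac{dP_\theta}{dQ}(x)=\frac{f(\theta,x)}{Z(\theta)},\qquad 0<Z(\theta)<\infty,$$

where $f\ge0$ is the restriction of a definable function. Neither $Q$ nor $Z$ has to be definable. All natural exponential families are tame. So are finite Gaussian mixtures, uniform and Weibull families, and ReLU or sigmoid regression networks with Gaussian noise.

For $A\subseteq\Theta$ put

$$S_n(A)=\sup_{F\subseteq A\text{ finite}}\int\max_{\theta\in F}p_\theta(x^n)\,dQ^n,\qquad S_n=S_n(\Theta),$$

where $p_\theta(x^n)=\prod_lp_\theta(x_l)$. If the densities are continuous in $\theta$, this is the integral of their pointwise supremum. Integrating out the last observation shows that $S_n(A)$ is nondecreasing in $n$. Also $S_n\le S_1^n$.

Logarithms are natural, $|\cdot|$ is the maximum norm, $|\cdot|_2$ is the Euclidean norm, and $\|\cdot\|$ is the norm of $L^2(Q)$. The positive constants $c,C$ may change from line to line.

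## II. HOW FAST CAN A FINITE REGRET GROW?

**Theorem 1:** For every tame model with $\Theta\subseteq\mathbb R^k$,

$$S_1\le S_n\le C\,S_1^{\,k+1}n^k,$$

where $C$ depends only on the definable function $f$. Hence the minimax regret is either infinite for all $n$ or at most $k\log n+O(1)$.

*Example 2 (Sharpness):* The uniform distributions on $\prod_i[0,\theta_i]$, with $\theta\in[1,2]^k$, have $S_n=(1+n\log2)^k$.

The coefficient $k$ is also sharp for exponential families. Take

$$Q_0=\delta_0+\sum_{m\ge2}q_m\delta_{2^{-m}},\qquad q_m=\frac1{m\log^2m},$$

with canonical parameter $\beta\le0$. All densities are at most 1, so $S_1<\infty$. At $\beta=-2^m$, the atom $2^{-m}$ has probability of order $q_m$. The larger atoms have total probability at most $\sum_{l<m}q_l\exp(-2^{m-l})\le Cq_m$. For large $n$ and $m\ge n$, the sample maximum therefore equals $2^{-m}$ with probability at least $cnq_m$. These events are disjoint, so $S_n\ge cn/\log n$. The $k$-fold product has regret $(k-o(1))\log n$.

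The proof of Theorem 1 uses a counting principle. Let finitely many random elements $Y_a$ and events $E_a$ be defined on one probability space. Suppose $\Pr(E_a,\,Y_a\in\cdot)$ has density $q_a$ relative to a common measure. Then

$$\int\max_aq_a\le \mathbb E\,\#\{Y_a:E_a\text{ occurs}\},\tag{2}$$

where distinct values are counted. To see this, partition the range into sets $B_a$ on which $q_a$ is largest. The left side equals $\sum_a\Pr(E_a,\,Y_a\in B_a)$, and values in different $B_a$ are distinct.

We apply (2) to the Poisson coupling known from channel simulation [16].

*Proof of Theorem 1:* Assume $S_1<\infty$ and fix a finite $F\subseteq\Theta$. Take a Poisson process on $\mathcal X\times(0,\infty)$ with intensity $Q\otimes dt$. For each $\theta\in F$, order the points with $p_\theta(x)>0$ by $t/p_\theta(x)$. These ratios are the arrival times of a unit rate Poisson process. The corresponding $x$-values are i.i.d. with law $P_\theta$ and independent of the times.

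For $n\le m\le2n$, let $Y_{\theta,m}$ be the multiset of the first $m$ values. Let $E_{\theta,m}$ be the event that the $m$th time is less than $4n$. By Markov's inequality it has probability at least $1/2$.

The region $\{t<4n\max_Fp_\theta(x)\}$ contains a Poisson number $N$ of points, with mean at most $4nS_1$. On $E_{\theta,m}$, the first $m$ points are cut from these $N$ points by a set of the form $\{t<b f(\theta,x)\}$. Such sets form a definable family with $k+1$ parameters. By (2) and (F2),

$$\frac n2S_n(F)\le\frac12\sum_{m=n}^{2n}S_m(F)\le C\,\mathbb E(1+N)^{k+1}\le C(nS_1)^{k+1}.\qquad\blacksquare$$

We shall need the following variant.

*Lemma 3:* Let $\mathcal G$ be a finite set of nonnegative functions from a fixed definable family with $d$ parameters. Suppose $\int g\,d\mu\le a$ for all $g\in\mathcal G$, and put $N=\int\max_gg\,d\mu$. Then

$$\sum_{j\ge0}\frac1{j!}\int\max_g\prod_{l\le j}g(x_l)\,d\mu^j\le Ce^a(1+N)^d.$$

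*Proof:* Take a Poisson process with intensity $\mu\otimes dt$ under the graph of $\max_gg$. Let $Y_g$ be the multiset of $x$-values of the points under the graph of $g$. Its density relative to $\sum_j\mu^j/j!$ is $e^{-\int g\,d\mu}\prod_lg(x_l)$. Apply (2) and (F2). ∎

## III. WHEN DOES RISSANEN'S FORMULA HOLD?

Write $s=\sqrt f$ and $u_\theta=\sqrt{p_\theta}$. For $1/2<\alpha\le1$ consider the following condition.

**(H$_\alpha$)** The set $\Theta$ is compact, convex and definable, with nonempty interior. The function $s(\cdot,x)$ is continuous for each $x$, and

$$\|s(\theta,\cdot)-s(\eta,\cdot)\|\le L|\theta-\eta|^\alpha\qquad(\theta,\eta\in\Theta).$$

If $Z\equiv1$ and the model is differentiable in quadratic mean, the inequality in (H$_1$) says exactly that the Fisher information is bounded. In an exponential family it holds whenever the second moments are bounded on $\Theta$.

Under (H$_\alpha$), the function $Z^{-1/2}=1/\|s\|$ is bounded and $\alpha$-Hölder. Hence $\theta\mapsto u_\theta\in L^2(Q)$ is $\alpha$-Hölder. If $\alpha=1$, Rademacher's theorem gives a derivative $\dot u_\theta$ at almost every $\theta$, and we put

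$$I_\theta=4\int\dot u_\theta\dot u_\theta^{\mathsf T}dQ,\qquad J=\int_\Theta(\det I_\theta)^{1/2}d\theta<\infty.$$

**Theorem 4:** Let a tame model satisfy (H$_1$), with $J>0$. Assume that, for almost every $\theta$, no other parameter gives the distribution $P_\theta$. Then the following are equivalent.

1) The Shtarkov sum $S_1$ is finite.
2) The minimax regret is finite for some $n$.
3) The minimax regret is at most $(k/2)\log n+O(1)$.
4) Formula (1) holds.

When they hold, the total variation distance between the NML distribution and the Jeffreys mixture on $\mathcal X^n$ tends to zero.

The main work lies in the upper bound, which needs no identifiability.

**Theorem 5:** Let a tame model satisfy (H$_\alpha$) with $1/2<\alpha\le1$, and let $S_1<\infty$. Then

$$\log S_n\le\frac k{2\alpha}\log n+O(1).$$

If $\alpha=1$, then $\limsup_n(2\pi/n)^{k/2}S_n\le J$.

*Example 6 (A radial family):* We vary the three-dimensional example of [5]. Let $Q$ have density $e^{-|x|_2}(1+|x|_2)^{-a}$ on $\mathbb R^k$, where $a>(k+5)/2$. The canonical parameter space is the closed unit ball. At its boundary the radial density is of order $r^{(k-1)/2-a}$, so second moments are bounded and (H$_1$) holds. Moreover $S_1$ is comparable to $\int e^{|x|_2}dQ$. Thus (1) holds for the full family exactly when $a>k$.

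For $k\ge6$ both cases occur, so condition 1) is not automatic. Square integrability of $\sup_\theta|\nabla s|$ would require $a>k+2$.

*Example 7 (Moving support):* Consider Weibull distributions whose location, scale and shape range over a compact box, with positive scales and shapes larger than 2. The Fisher information is bounded, and the densities have a bounded, rapidly decreasing envelope. Hence (1) holds. If shapes below 3 are allowed, then $\sup_\theta|\nabla u_\theta(x)|$ is infinite on a whole interval of $x$-values.

The difficulty in Theorem 5 is that a likelihood can have tall, thin peaks that contribute little to the Fisher information. We show that such peaks lie near sets of codimension two. Each observation that exploits one therefore uses up two dimensions. It costs a factor of order $n$, and this is also the cost of two ordinary parameters.

### A. Localization by k/2 observations

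Fix $\gamma\in(1/2,1)$ with $\gamma\le\alpha$. In this subsection $v(\theta,x)$ is a definable function with values in $\mathbb R^2$, continuous in $\theta\in[0,1]^m$. Inequalities, maxima and positive parts are taken componentwise. The function may also depend definably on auxiliary parameters, which we suppress. All constructions are definable in these parameters, and all constants are uniform in them.

For $0<\delta\le1$, call $v$ *$(\delta,\kappa)$-regular* if

$$\|v(\theta,\cdot)-v(\eta,\cdot)\|\le\kappa\,(|\theta-\eta|/\delta)^\gamma\quad\text{whenever }|\theta-\eta|\le\delta.$$

The constants below do not depend on $\delta$, $\kappa$ or $Q$. The first lemma is in the spirit of Vitushkin's method of coordinate sections [17].

*Lemma 8:* Let $m\ge1$. There is a definable family of closed sets $\Sigma_x\subseteq[0,1]^m$, of dimension at most $m-2$ and empty if $m=1$, with the following property. On every axis-parallel box in $[0,1]^m$ that misses $\Sigma_x$, each component of $v(\cdot,x)$ attains its maximum on an edge.

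*Proof:* Fix a component $v_c$ and indices $i<j$. Order the triples $(v_c(\theta,x),\theta_i,\theta_j)$ lexicographically. Consider the points at which this triple has a strict local maximum when only $\theta_i$ and $\theta_j$ vary.

Each plane in these two directions contains only countably many such points, since each is the unique maximizer in some rational rectangle. By (F1) it contains finitely many, and so the set of all such points has dimension at most $m-2$. Let $\Sigma_x$ be the closure of the union of these sets over $c,i,j$.

Given a box, maximize $(v_c,\theta_1,\dots,\theta_m)$ lexicographically over it. If two coordinates of the maximizer are interior to their intervals, the maximizer belongs to $\Sigma_x$. Otherwise it lies on an edge. ∎

Put $r_x(\eta)=\min\{\delta,\operatorname{dist}(\eta,\Sigma_x)\}$. We next spread each value of $v$ over a ball of this radius without losing regularity.

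*Lemma 9:* There is a function $\tilde v$, definable in $(\theta,x,\delta)$ and continuous in $\theta$, such that

$$\tilde v(\theta,x)\ge v(\eta,x)\quad\text{whenever }|\theta-\eta|\le r_x(\eta).\tag{3}$$

If $v$ is $(\delta,\kappa)$-regular, then $\tilde v$ is $(\delta,C\kappa)$-regular and $\|\tilde v(\theta,\cdot)-v(\theta,\cdot)\|\le C\kappa$ for all $\theta$.

*Proof:* We treat one component and suppress $x$. Let $\chi(t)=\min\{1,(2-t)_+\}$, and put $\tilde v=v+\Delta$, where

$$\Delta(\theta)=\max_\eta\,(v(\eta)-v(\theta))_+\,\chi\!\left(\frac{|\theta-\eta|}{r(\eta)}\right).\tag{4}$$

A term with $r(\eta)=0$ is read as zero. The expression being maximized is jointly continuous. Indeed, near a point with $r(\eta)=0$ it vanishes if $\theta\ne\eta$, and its first factor tends to zero if $\theta=\eta$. So $\tilde v$ is continuous and definable, and (3) is immediate.

On a segment of length $\rho\le\delta$, dyadic chaining bounds the $L^2$ norm of the oscillation of $v$ by

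$$C\sum_{j\ge0}2^{j/2}\kappa\,(2^{-j}\rho/\delta)^\gamma\le C\kappa(\rho/\delta)^\gamma.$$

This uses $\gamma>1/2$. For dyadic $\rho\le\delta$, let $G_\rho(\theta)$ be the maximum of $|v(\eta)-v(\theta)|$ over points $\eta$ that lie on edges of the grid of mesh $\rho$ and satisfy $|\eta-\theta|\le9\rho$. Only boundedly many edges are involved, so

$$\|G_\rho(\theta)\|\le C\kappa(\rho/\delta)^\gamma.\tag{5}$$

Consider a positive term in (4), and choose a dyadic $\rho$ with $r(\eta)/4<\rho\le r(\eta)/2$. A grid cube containing $\eta$ misses $\Sigma_x$ and lies within $\rho+2r(\eta)\le9\rho$ of $\theta$. Lemma 8 gives $v(\eta)-v(\theta)\le G_\rho(\theta)$. Hence $\Delta\le\sum_\rho G_\rho$ and $\|\Delta(\theta)\|\le C\kappa$.

Now let $|\theta-\theta'|=\ell\le\delta$. Use the maximizer for $\theta$ as a candidate for $\theta'$, and conversely. This gives

$$|\Delta(\theta)-\Delta(\theta')|\le|v(\theta)-v(\theta')|+\sum_\rho\min\{1,\ell/\rho\}\,\bigl(G_\rho(\theta)+G_\rho(\theta')\bigr).$$

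By (5) and $0<\gamma<1$, the right side has norm at most $C\kappa(\ell/\delta)^\gamma$. ∎

The next lemma is the central step. It resembles a sample compression scheme [18]: a few observations determine a bound that is valid for all the others.

*Lemma 10:* Let $v$ be $(\delta,\kappa)$-regular. For each integer $0\le i\le m/2$ there is a set $B_i$ of at most $C\delta^{2i-m}$ labels. For each $b\in B_i$ there are definable functions $\xi_b(y)\in[0,1]^m$ and $g_b(y,x)\ge0$, where $y\in\mathcal X^i$, such that:

1) $\|g_b(y,\cdot)\|\le C\kappa$ for all $y$.
2) For every $\theta$ and every finite sequence $x_1,\dots,x_j$, there are a tuple $D$ of $i\le m/2$ distinct indices and a label $b\in B_i$ with $|\theta-\xi_b(x_D)|\le C\delta$ and
$$v(\theta,x_l)\le v(\xi_b(x_D),x_l)+g_b(x_D,x_l)\qquad\text{for all }l\notin D.$$

The points $\xi_b$ with $b\in B_0$ are the points of $\delta\mathbb Z^m\cap[0,1]^m$.

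*Proof:* We use induction on $m$. For $m=0$ take one label and $g=0$.

For $m\ge1$, assign to each grid point $\xi$ the function $g=|\tilde v(\xi,\cdot)-v(\xi,\cdot)|$. By Lemma 9, these labels cover every case in which $\operatorname{dist}(\theta,\Sigma_{x_l})\ge\delta$ for all $l$. This finishes the case $m=1$.

For $m\ge2$, cover $\Sigma_y$ by Lipschitz maps $\varphi_y:[0,1]^{m-2}\to[0,1]^m$ as in (F3). For each such map, the function

$$v'(\tau,x)=\tilde v(\varphi_y(\tau),x)$$

is continuous in $\tau$ and $(\delta,C\kappa)$-regular. It is definable, with $y$ and $\delta$ among its auxiliary parameters. The induction hypothesis gives pairs $(\xi',g')$. From each we form

$$\xi=\varphi_y(\xi'),\qquad g=g'+|\tilde v(\xi,\cdot)-v(\xi,\cdot)|,$$

with $y$ as the first designated observation. Property 1) follows from Lemma 9. The number of labels with $i$ designated observations is at most $C\delta^{2(i-1)-(m-2)}=C\delta^{2i-m}$.

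It remains to check 2) when some $\Sigma_{x_l}$ is closer than $\delta$ to $\theta$. Choose $l_1$ to minimize this distance, put $y=x_{l_1}$, and let $\varphi_y(\tau)$ be a nearest point of $\Sigma_y$. By minimality, $|\theta-\varphi_y(\tau)|\le r_{x_l}(\theta)$ for *every* $l$. So (3) gives $v(\theta,x_l)\le v'(\tau,x_l)$ for every $l$. Apply the induction hypothesis to $\tau$ and the sequence with $x_{l_1}$ removed. This gives the required inequality, and $|\theta-\xi|\le\delta+C|\tau-\xi'|\le C\delta$. ∎

### B. The Shtarkov sum of a small cube

Assume now the hypotheses of Theorem 5. After an affine change of parameters, $\Theta\subseteq[0,1]^k$. Extend the model to this cube by composing with the nearest-point projection onto $\Theta$, which is definable and Lipschitz. This does not change $S_n$. For $\alpha=1$ it does not change $J$ either, because outside $\Theta$ the extended model is constant along normal rays. We may therefore take $\Theta=[0,1]^k$ in proving Theorem 5.

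For a base point $z$, put

$$w_\theta=u_\theta-u_z,\qquad\psi_\theta=\min\{w_\theta/u_z,1\},$$

with $\psi_\theta=0$ where $u_z=0$. Then $|\psi_\theta|\le1$ and $\mathbb E_z\psi_\theta\le\int u_\theta u_z\,dQ-1\le0$. Separating the cases $u_\theta\le2u_z$ and $u_\theta>2u_z$ gives

$$p_\theta\le p_z\exp(2\psi_\theta)+4w_\theta^2.\tag{6}$$

*Lemma 11:* Let $R$ be a finite nonempty set with $n\|w_\theta\|^2\le C_0$ for all $\theta\in R$. Put $N(R)=n\int\max_Rw_\theta^2\,dQ$. For $m\le n$ and $\lambda>0$,

$$\mathbb E_z\max_{\theta\in R}\exp\Bigl(\lambda\sum_{l\le m}\psi_\theta(X_l)\Bigr)\le C(1+N(R)),$$

where $C$ depends only on $f$, $\lambda$ and $C_0$.

*Proof:* The functions $\psi_\theta$ belong to a definable family with $d=2k+1$ parameters, namely $\theta$, $z$ and $Z(z)/Z(\theta)$. Since $\mathbb E_z\psi_\theta\le0$, Gaussian symmetrization bounds the left side by

$$\mathbb E\exp\Bigl(\sqrt{2\pi}\,\lambda\max_R\sum_l\zeta_l\psi_\theta(X_l)\Bigr),\tag{7}$$

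with independent standard normal variables $\zeta_l$. Put

$$V^2=\sum_l\max_R\psi_\theta(X_l)^2,\qquad\sigma^2=1+\max_R\sum_l\psi_\theta(X_l)^2.$$

Condition on the sample. By the covering bound for VC-subgraph classes [19, Thm. 2.6.7], the vectors $(\psi_\theta(X_l))_l$ can be covered by $(C(1+V)/t)^C$ Euclidean balls of radius $t$, for $t\le1+V$. Dudley's inequality bounds the conditional mean of the maximum in (7) by $C\sigma\sqrt{\log(2+V)}$. Gaussian concentration then bounds the conditional expectation in (7) by

$$\exp\bigl(C\sigma\sqrt{\log(2+V)}+C\sigma^2\bigr)\le(2+V)\exp(C_1\sigma^2).$$

We have $\mathbb EV^2\le N(R)$. Put $a=2C_1d$ and use $\exp(a\psi^2)\le1+e^a\psi^2$. Expand the product over $l$ and apply Lemma 3 with $\mu=nP_z$ and $g=e^a\psi_\theta^2$. This yields

$$\mathbb E\exp(a\sigma^2)\le C(1+N(R))^d.$$

By Jensen's inequality, $\mathbb E\exp(2C_1\sigma^2)\le C(1+N(R))$. The Cauchy–Schwarz inequality completes the proof. ∎

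Fix $M\ge1$ and put $\delta=1/\lceil n^{1/(2\alpha)}/M\rceil$, so that $n\delta^2\le n\delta^{2\alpha}\le M^2$. Divide $\Theta$ into $\delta^{-k}$ closed cubes of side $\delta$, called cells. Let

$$\omega(x)=\max_{|\theta-\eta|\le\delta}|u_\theta(x)-u_\eta(x)|.$$

As $\delta\to0$ we have $\omega\to0$ pointwise, and $\omega^2\le\sup_\theta p_\theta$. Since $S_1<\infty$, it follows that $\|\omega\|\to0$.

*Proposition 12:* There are a constant $C_M$ and numbers $\varepsilon_A\ge0$ such that

$$S_n(A)\le C_M+\varepsilon_A\ \text{ for every cell }A,\qquad\sum_A\varepsilon_A=o(\delta^{-k}).$$

*Proof:* Constants may depend on $M$ and on the model. Let $z$ be a corner of $A$, and let $F\subseteq A$ be finite. For $x^j\in\mathcal X^j$ and a vector $t=(t_1,\dots,t_j)$ of integer powers of 2, put

$$R_t=\{\theta\in F:t_l\le|w_\theta(x_l)|<2t_l\text{ for all }l\le j\},$$

$$W_j(x^j)=\sum_{t:R_t\ne\emptyset}\ \prod_lt_l^2,\qquad\tau_j=n^j\int W_j\,dQ^j,$$

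with $W_0=\tau_0=1$.

Expand the $n$-fold product of (6). Fix the $j$ observations that receive the second term, and apply Lemma 11 to the others on each $R_t$. We obtain

$$S_n(F)\le C\sum_{j\ge0}\frac{(16n)^j}{j!}\int\sum_{t:R_t\ne\emptyset}(1+N(R_t))\prod_lt_l^2\,dQ^j.$$

Since $\sum_t\max_{R_t}w_\theta(y)^2\prod_lt_l^2\le4W_{j+1}(x^j,y)$, this gives

$$S_n(F)\le C\sum_{j\ge0}\frac{16^j}{j!}(\tau_j+4\tau_{j+1}).\tag{8}$$

Apply Lemma 10 to $v=(s,-s)$, which is $(\delta,C\delta^\alpha)$-regular. For $\theta\in A$ it supplies $D$ and $b$ with $|\xi_b(x_D)-z|\le C\delta$. It also gives $|w_\theta(x_l)|\le H_b(x_D,x_l)$ for $l\notin D$, where

$$H_b(y,x)=C\bigl(g_b(y,x)+|s(\xi_b(y),x)-s(z,x)|+\delta^\alpha s(z,x)\bigr).$$

The last term accounts for the variation of $Z$. Whenever $|\xi_b(y)-z|\le C\delta$, we have $n\|H_b(y,\cdot)\|^2\le C$. For $l\in D$ we simply use $|w_\theta(x_l)|\le\omega(x_l)$.

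Choose one point in each nonempty $R_t$, and group the vectors $t$ by the resulting pair $(D,b)$. The squares of the powers of 2 not exceeding $h$ sum to at most $2h^2$. Hence

$$W_j(x^j)\le2^j\sum_{D,b}\mathbf 1\{|\xi_b(x_D)-z|\le C\delta\}\prod_{l\in D}\omega(x_l)^2\prod_{l\notin D}H_b(x_D,x_l)^2.$$

There are at most $j^i\le C^j$ tuples $D$ of length $i\le k/2$. Integrating first over the observations outside $D$ gives $\tau_j\le C^j\sum_{i\le k/2}T_i(A)$, where

$$T_i(A)=n^i\sum_{b\in B_i}\int\mathbf 1\{|\xi_b(y)-z|\le C\delta\}\prod_{l\le i}\omega(y_l)^2\,dQ^i(y).$$

By (8), $S_n(A)\le C\sum_iT_i(A)$.

The labels in $B_0$ are grid points, so $T_0(A)\le C$. Each point $\xi_b(y)$ is within $C\delta$ of boundedly many cells. Therefore, for $i\ge1$,

$$\sum_AT_i(A)\le Cn^i\delta^{2i-k}\|\omega\|^{2i}\le C\delta^{-k}\|\omega\|^{2i}=o(\delta^{-k}).\qquad\blacksquare$$

Summing over the cells proves the first assertion of Theorem 5.

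### C. The constant term

Let $\alpha=1$. Write $\nabla s$ for the vector of partial derivatives in $\theta$, with value zero where a derivative does not exist. By Fatou's lemma, $\|\nabla s(\theta,\cdot)\|$ is bounded on the interior of $\Theta$.

*Lemma 13:* Put

$$\rho_\delta(\theta,x)=\max_{|h|\le\delta}|s(\theta+h,x)-s(\theta,x)-h\cdot\nabla s(\theta,x)|.$$

For every closed cube $K$ in the interior of $\Theta$, we have $\int_K\|\rho_\delta(\theta,\cdot)\|^2d\theta=o(\delta^2)$.

*Proof:* By (F1), $\rho_\delta/\delta\to0$ almost everywhere on $K\times\mathcal X$. Let $\Sigma_x$ be given by Lemma 8 for $(s,-s)$. If the box $\theta+[-\delta,\delta]^k$ misses $\Sigma_x$, the oscillation of $s$ on it is at most the total variation of $s$ along its edges. Continuous definable functions are absolutely continuous on segments, so

$$\frac{\rho_\delta^2}{\delta^2}\le C|\nabla s|^2+C\sum_{\text{edges}}\operatorname*{average}_{\text{edge}}|\nabla s|^2+\frac{C\,\omega_s(x)^2}{\delta^2}\mathbf 1\{\operatorname{dist}(\theta,\Sigma_x)\le\delta\}.$$

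Here $\omega_s(x)$ is the modulus of continuity of $s(\cdot,x)$ at distance $2\delta$. As before, $\|\omega_s\|\to0$.

The edge averages converge in $L^1(K\times\mathcal X)$, by continuity of translations. By (F3), the $\delta$-neighborhood of $\Sigma_x$ has volume at most $C\delta^2$, so the last term tends to zero in $L^1$. Thus $\rho_\delta^2/\delta^2$ is dominated by functions that converge in $L^1$. Generalized dominated convergence proves the lemma. ∎

*Proof of the second assertion of Theorem 5:* Fix $M$, and take a sequence of values of $n$ that attains the upper limit. By Lemma 13 we may pass to a subsequence along which $\|\rho_\delta(\theta,\cdot)\|=o(\delta)$ for almost every $\theta$. The Lipschitz function $Z^{-1/2}$ is differentiable almost everywhere, so the same expansion holds for $u$.

Fix such an interior point $\theta$. Use it as the base point, and write $u$, $\dot u$, $I$ for the values at $\theta$. Note that $\dot u=0$ where $u=0$, because $u\ge0$. Let $A_n$ be a cell containing $\theta$. For $h\in K_n=\sqrt n(A_n-\theta)$,

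$$w_h:=u_{\theta+h/\sqrt n}-u=\frac{h\cdot\dot u}{\sqrt n}+r_h,\qquad\sqrt n\,\bigl\|\max_h|r_h|\bigr\|\to0.$$

So $|w_h|\le g_n:=C|\dot u|/\sqrt n+\max_h|r_h|$. The functions $ng_n^2$ converge in $L^1(Q)$ to $C^2|\dot u|^2$, and hence

$$n\int_{g_n>\epsilon u}g_n^2\,dQ\to0\qquad\text{for every }\epsilon>0.\tag{9}$$

Where $g_n>u$, all densities in the cell are at most $4g_n^2$. By (9), sequences containing such an observation contribute $o(1)S_{n-1}(A_n)$ to $S_n(A_n)$. Therefore

$$(1-o(1))S_n(A_n)\le\mathbb E_\theta\Lambda_n,\qquad\Lambda_n=\max_{\eta\in A_n}\prod_{l\le n}(1+\psi_\eta(X_l))^2.$$

Lemma 11 with $\lambda=4$ shows that $\Lambda_n$ is bounded in $L^2$, and so is uniformly integrable.

By (9), $\max_lg_n(X_l)/u(X_l)\to0$ in probability. With probability tending to one, the logarithm of the product is therefore

$$2\sum_l\frac{w_h}u(X_l)-(1+o_P(1))\sum_l\frac{w_h^2}{u^2}(X_l).$$

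Uniformly in $h$, the second sum is $h^{\mathsf T}Ih/4+o_P(1)$. The mean of the first term is $-n\|w_h\|^2=-h^{\mathsf T}Ih/4+o(1)$. The functions $r_h/u$ belong to a fixed definable family. The maximal inequality for VC-subgraph classes [19, Thm. 2.14.1] therefore gives

$$\mathbb E_\theta\max_h\Bigl|\sum_l\Bigl(\frac{r_h}u(X_l)-\mathbb E_\theta\frac{r_h}u\Bigr)\Bigr|\le C\sqrt n\,\bigl\|\max_h|r_h|\bigr\|\to0.$$

The logarithm thus equals $h\cdot Y_n-h^{\mathsf T}Ih/2+o_P(1)$, uniformly in $h$, where $Y_n$ converges in law to $N(0,I)$.

Every limit of the cubes $K_n$ is a translate of $[0,M]^k$. Completing the square, we obtain

$$\limsup_nS_n(A_n)\le(2\pi)^{-k/2}\int_{\mathbb R^k}\exp\bigl(-\tfrac12\operatorname{dist}_2(y,I^{1/2}[0,M]^k)^2\bigr)dy.$$

The right side is the Gaussian Shtarkov sum, or Wills functional, studied in [20]. By Steiner's formula it equals $(2\pi)^{-k/2}M^k(\det I)^{1/2}+O(M^{k-1})$, uniformly over bounded $I$.

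Proposition 12 gives

$$\delta^kS_n\le\int_\Theta\min\{S_n(A_n(\theta)),C_M\}\,d\theta+o(1).$$

Since $\delta\sim M/\sqrt n$, the reverse Fatou lemma yields $\limsup(2\pi/n)^{k/2}S_n\le J+O(1/M)$. Let $M\to\infty$. ∎

*Proof of Theorem 4:* The implications 4) ⇒ 3) ⇒ 2) ⇒ 1) are immediate. Assume 1), and return to the original set $\Theta$. Put $j(\theta)=(\det I_\theta)^{1/2}$ and

$$U_n(x^n)=\Bigl(\frac{2\pi}n\Bigr)^{k/2}\frac{\max_\eta p_\eta(x^n)}{\int_\Theta p_\eta(x^n)\,d\eta}.$$

By continuity, the denominator is positive whenever the numerator is. Hence

$$(2\pi/n)^{k/2}S_n=\int_\Theta\mathbb E_\theta U_n\,d\theta.\tag{10}$$

We use the Bernstein–von Mises theorem [21, Thm. 10.1] with the uniform prior. At an interior point $\theta$, it requires differentiability in quadratic mean, nonsingular $I_\theta$, and uniformly consistent tests against $\{|\eta-\theta|\ge\epsilon\}$ for each $\epsilon>0$. It concludes that the posterior of $\sqrt n(\eta-\theta)$ approaches a normal law with covariance $I_\theta^{-1}$ in total variation, in $P_\theta$-probability.

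The tests exist at every identified $\theta$. Indeed, each alternative is separated from $P_\theta$ by the probability of some event, and by continuity and compactness finitely many events suffice. So the theorem applies at almost every $\theta$ with $j(\theta)>0$.

The maximum of the posterior density of $\sqrt n(\eta-\theta)$ is $(2\pi)^{-k/2}U_n$. It is at least the average of this density over any small ball around the mode of the normal law. Therefore $\mathbb E_\theta(j(\theta)-U_n)_+\to0$ for almost every $\theta$. Together with (10), bounded convergence and Theorem 5, this proves (1). It also gives

$$\int_\Theta\mathbb E_\theta|U_n-j(\theta)|\,d\theta\to0.$$

The last integral bounds the $L^1(Q^n)$ distance between $(2\pi/n)^{k/2}\max_\theta p_\theta$ and $\int j(\theta)p_\theta\,d\theta$. Both have total mass tending to $J>0$. After normalization they are the NML distribution and the Jeffreys mixture. ∎

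## IV. COUNTEREXAMPLES

### A. A finite Jeffreys integral is not enough

With $Q_0$ as in Example 2, take the exponential family based on

$$Q=Q_0\otimes Q_0\otimes\delta_0+\delta_{(1,1,1)},\qquad\beta\in(-\infty,0]^2\times[0,1].$$

The densities are bounded by $e$ and $Q$ is finite, so $S_1<\infty$. The first two coordinates have variance at most 1, and the third has variance at most $e^{1+\beta_1+\beta_2}$. By Hadamard's inequality, $J<\infty$.

At $\beta=(-2^m,-2^{m'},0)$ with $m,m'\ge n$, the extra atom appears in the sample with probability $o(1)$. The argument of Example 2 gives $S_n\ge cn^2/\log^2n$. Both integrals are finite, yet the regret is at least $(2-o(1))\log n$. Formula (1) would give $(3/2)\log n+O(1)$.

### B. Tameness cannot be dropped

Let $\Theta=[0,1]^3$ and $\mathcal X=\{0\}\cup(\mathbb N\times[0,1)^3)$. Give the point 0 mass one, and give level $l\ge1$ Lebesgue measure times $l^{-2}$. Put $r_0=1/4$ and $r_l=r_{l-1}^4$.

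Choose smooth functions $b_l:\mathbb R^3\to[0,1]$ that are periodic under the lattice $r_{l-1}\mathbb Z^3$. Let $b_l=1$ within distance $r_l$ of the lattice, $b_l=0$ beyond distance $2r_l$, and $|\nabla b_l|\le C/r_l$. Set

$$f(\theta,0)=1,\qquad f(\theta,(l,y))=b_l(\theta-y)^2.$$

Then $Z$ is constant and $S_1<\infty$. Condition (H$_1$) holds because $\int|\nabla b_l|^2\le Cr_l/r_{l-1}^3\le C$.

Put $j=\lfloor\sqrt{n/(16Z)}\rfloor$. Given one observation at each of the levels $j+1,\dots,2j$, a nested choice of cubes gives a parameter at which all their $f$-values equal 1. For large $n$, every $P_\theta$ gives the levels above $j$ probability at most $Cr_j\le1/(2n)$. Sequences with one observation at each of these $j$ levels, and no other observation above level $j$, therefore contribute at least

$$\frac12\Bigl(\frac n2\Bigr)^j(4j^2Z)^{-j}\ge2^{j-1}$$

to $S_n$. The regret is finite but at least $c\sqrt n$.

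### C. Redundancy has no such dichotomy

For $m\ge2$ let $v_m\in\mathbb R^2$ be the unit vector at angle $1/m$. Choose $R_m$ so large that the caps $\{|\beta|_2\le1:e^{R_m(\beta\cdot v_m-1)}>2^{-m}\}$ are disjoint. Take the full exponential family based on

$$Q=\delta_0+\frac{e^{-|x|_2}}{(1+|x|_2)^3}\,dx+\sum_{m\ge2}\frac{e^{-R_m}}{\log m}\,\delta_{R_mv_m}.$$

Its canonical parameter space is the closed unit disc, and $1\le Z\le C$ there. Atom $m$ always has probability at most $1/\log m$. For each $\beta$, it has probability at most $2^{-m}/\log m$ for all but one $m$. The continuous parts have an integrable envelope. A code that gives atom $m$ probability $c/m^2$, and spends the rest on 0 and this envelope, therefore has bounded redundancy.

Now let $\log N\ge n$. For $N<m\le2N$, let $E_m$ be the event that the sample contains atom $m$ and no other atom from this range. For large $N$ we have $P_{v_m}^n(E_m)\ge cn/\log N$. Any code gives one of these disjoint events probability at most $1/N$. By data processing, its redundancy is at least $cn-\log2$.

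Thus the minimax redundancy is finite and grows linearly. By Theorem 1 the regret is infinite, so this is also a two-dimensional example of the kind conjectured in [5].

## V. DISCUSSION

Table I collects what we have shown to follow from a finite Shtarkov sum.

**TABLE I. Minimax regret when $S_1<\infty$**

| Assumptions | Regret | Reference |
|---|---|---|
| (H$_1$), not tame | can be at least $c\sqrt n$ | Section IV-B |
| tame | at most $k\log n+O(1)$, sharp | Theorem 1, Example 2 |
| tame, $J<\infty$ | (1) can fail in its leading term | Section IV-A |
| tame, (H$_\alpha$), $1/2<\alpha\le1$ | at most $\frac k{2\alpha}\log n+O(1)$ | Theorem 5 |
| tame, (H$_1$), identifiable, $J>0$ | given by (1) | Theorem 4 |

Condition (H$_1$) depends on the parametrization, while (1) does not, so it is enough to verify it in one tame parametrization. For instance, the multinomial model satisfies it in spherical coordinates for $\sqrt p$, which recovers the regret formula of [4].

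Our results are confined to i.i.d. data, and they give no rate for the remainder in (1). For models that are not identifiable, we have proved only the upper bounds.
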